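\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\pl}{\mathcal{P}_{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Statistical estimation of jump rates of Piecewise Deterministic Markov Processes down to the origin and without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Piecewise Deterministic Markov Process on $(0,\infty)$, which increases between jumps and shrinks at each jump, is observed up to its $n$th jump. The known risk bounds for its $s$-H\"older jump rate $\lambda$ require geometric ergodicity and an interval away from $0$. We remove both restrictions and find the minimax squared $L^2$ risk up to constants. Away from $0$ it is $U_n^{-2s/(2s+1)}$, where $U_n$ is an expected number of level crossings, whether the process is positive recurrent, null recurrent or transient. On $[0,b]$, for a class containing the TCP process, it is $\rho_n^{2s+1}$ with $\rho_n=(\log n)^{1/(2\beta)}e^{-c\sqrt{\log n}}$ and explicit $\beta$ and $c$. Both rates are attained without knowing $s$. For exponential growth with $\lambda(0)>0$, the risk on $[0,b]$ has five regimes, determined by $\lambda(0)$.
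\end{abstract}

\section{Introduction}

A Piecewise Deterministic Markov Process (PDMP), in the sense of Davis \cite{Dav}, alternates deterministic motion and random jumps. The processes studied here live on $(0,\infty)$. They increase at speed $v(x)$ and jump at rate $\lambda(x)$, and each jump multiplies the current value by at most $\kappa<1$.

The first standard example is the TCP window size process \cite{DGR,GRZ}, for which $v=1$, $\lambda(x)=x$ and jumps halve the state. The second is the size of a marked bacterium, followed along one line of descent \cite{DHKR}. There $v(x)=x$ in a suitable time unit, and $\lambda$ is the division rate.

Our aim is to estimate $\lambda$ on an interval $\D$ from the first $n$ jumps. The main theorem of Krell \cite{K} treats deterministic jumps and an $s$-H\"older rate. It bounds the squared $L^2(\D)$ risk of a kernel estimator by $n^{-2s/(2s+1)}$ times a diverging factor. Krell and Schmisser \cite{KS} allow random jumps. They obtain $(\log n)^2n^{-2s/(2s+1)}$ adaptively for $s\ge1/2$, together with the lower bound $n^{-2s/(2s+1)}$. These are the closest earlier works. Consistency and asymptotic normality of related estimators are studied in \cite{AD,AM,F}, also for ergodic processes.

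Both \cite{K} and \cite{KS} need a geometrically ergodic jump chain, and an interval $\D$ all of whose points are crossed with a frequency bounded from below. The second condition excludes small sizes, where the simulations of \cite{K} show a loss of accuracy. We remove the two conditions and prove matching upper and lower bounds.
\begin{itemize}
\item On $[d,b]$ with $d>0$, the number $n$ is replaced by the expected number of crossings of $d$, with no stability assumption (Theorem \ref{th1}). The rate of \cite{K} is attainable if and only if the mean number of jumps between two crossings is finite.
\item On $[0,b]$, when $\lambda/v$ behaves like $x^{\beta-1}$ near $0$ with $\beta>0$, no polynomial rate is possible. Theorem \ref{th2} gives the exact order of the risk. It covers both models simulated in \cite{K}.
\item On $[0,b]$, when $v(x)=x$ and $\lambda(0)>0$, the rate depends on a Cram\'er exponent (Theorem \ref{th3}). This case is excluded from \cite{K}, where $\lambda/v$ must be integrable at $0$.
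\end{itemize}

Our approach replaces mixing by regeneration. The successive passages through a level produce an i.i.d.\ sample whose hazard rate is $\lambda/v$, so that only the random size of this sample depends on the global dynamics. Level crossings of PDMPs are studied in \cite{BL} and used for estimation in \cite{AD,F}. To each sample we apply a projected Nelson--Aalen type estimator (see \cite{Aal,RB} for related constructions), with a selection rule in the style of Goldenshluger and Lepski \cite{GL}.

The idea that an expected number of visits replaces the sample size is familiar for null recurrent time series and diffusions \cite{KT,LL}. Theorem \ref{th1} is a nonasymptotic minimax form of it for PDMPs, with no regular variation assumption on return times.

In regression, a vanishing design density is known to slow down estimation. Ga\"iffas \cite{G} treats the pointwise risk. Antoniadis, Pensky and Sapatinas \cite{APS} treat the global risk and, as we do, handle a neighbourhood of the zero separately. Here the design is produced by the unknown function, and its decay has to be found uniformly over the class. For pure power rates, the stationary law is related to $q$-series and log-normal laws \cite{BBY,GRZ}, but we use no explicit formula. The test functions in the proof of Theorem \ref{th3} follow the usual Lyapunov method for nearly homogeneous random walks \cite{MPW}.

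Section \ref{s2} defines the process. Section \ref{s3} presents the classes of rates, the regeneration property, the estimator, the theorems and examples. Section \ref{s4} contains the proofs.

\section{PDMP}\label{s2}

The following assumption is in force throughout.

\begin{assumption}\label{a1}
\begin{itemize}
\item Between jumps $X'=v(X)$, where $v:(0,\infty)\to(0,\infty)$ is continuous.
\item The rate $\lambda\ge0$ is measurable, the function $\alpha=\lambda/v$ is locally integrable on $(0,\infty)$, and $\int_1^\infty\alpha=\infty$.
\item A jump from $y$ lands according to a Markov kernel $Q(y,\cdot)$ with $Q(y,(0,\kappa y])=1$, where $0<\kappa<1$.
\end{itemize}
\end{assumption}

In \cite{K}, $v(x)=\partial_t\phi(x,0)$ for a flow $\phi$, and $Q(y,\cdot)=\delta_{f(y)}$ with $f(y)\le\kappa y$. We write
\[q=\log(1/\kappa),\qquad Q_\kappa(y,\cdot)=\delta_{\kappa y}.\]

Let $Z_0=X(0)$, and let $Y_k$ and $Z_k$ be the positions just before and just after the $k$th jump. The motion from $Z_{k-1}$ to $Y_k$, followed by the jump to $Z_k$, is called \emph{step} $k$. Put $\mathscr A_k=\sigma(Z_0,Y_1,Z_1,\dots,Y_k,Z_k)$. Given $\mathscr A_{k-1}$, the law of $Y_k$ is $\pl(Z_{k-1},\cdot)$, where
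\begin{equation}\label{kernel}
\pl(z,dy)=\alpha(y)\,e^{-\int_z^y\alpha}\,\one_{\{y>z\}}\,dy .
\end{equation}
Thus $e_k=\int_{Z_{k-1}}^{Y_k}\alpha$ is standard exponential and independent of $\mathscr A_{k-1}$. We write $\P_\mu$ when $Z_0$ has law $\mu$, and $\P_x$ when $Z_0=x$.

\section{Statistical estimation of the jump rate}\label{s3}

\subsection{The observation scheme}

The data are $Z_0$ and $(Y_k,Z_k)_{k\le n}$, with $n\ge2$. The speed $v$ is known, so these data determine the path up to the $n$th jump. The kernel $Q$ need not be known. The loss is the squared $L^2$ norm on $\D=[d,b]$, where $0\le d<b$.

\subsection{Class of functions}

For $s>0$, let $\lfloor s\rfloor$ be the largest integer strictly smaller than $s$, and put
\[r=\frac{2s}{2s+1}.\]
As in \cite{K}, $\lambda\in\Hs(I,M)$ means that
\[\sup_I|\lambda|+\sup_{x\ne y\in I}\frac{|\lambda^{(\lfloor s\rfloor)}(x)-\lambda^{(\lfloor s\rfloor)}(y)|}{|x-y|^{s-\lfloor s\rfloor}}\le M .\]
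Let $H=\min\{k\ge1:Z_k\le b\}$, and fix positive constants $a,L,H_0$.

\begin{definition}
\begin{enumerate}
\item Let $d>0$, fix $Q$, and let $\lambda_0\in\Hs(\D,M/2)$ be a rate with $\lambda_0\ge a$ on $[d,2b]$. The class $\mathcal N(\lambda_0)$ consists of the rates $\lambda\in\Hs(\D,M)$ with $\lambda\ge a$ on $\D$ and $\lambda=\lambda_0$ outside $\D$.
\item For $\beta>0$, the class $\mathcal F_\beta$ consists of the pairs $(\lambda,Q)$ such that
\[\lambda\in\Hs([0,b],M),\quad \E_b[H]\le H_0,\quad \alpha(x)\ge ax^{\beta-1}\text{ on }(0,2b],\quad \int_0^b\alpha\le L .\]
\item For $v(x)=x$, $Q=Q_\kappa$ and $\lambda_*>0$, the class $\mathcal G(\lambda_*)$ consists of the rates such that
\[\lambda\in\Hs([0,b],M),\quad \E_b[H]\le H_0,\quad \lambda\ge a\text{ on }(0,2b],\quad\lambda(0)=\lambda_* .\]
\end{enumerate}
\end{definition}

The class $\mathcal F_\beta$ is modelled on that of \cite{K}, with the power lower bound imposed near $0$ rather than near infinity. Some lower bound is needed there: if $Q=Q_\kappa$ and $\lambda=0$ on $[y,y/\kappa]$, a process started above $y$ never visits $(0,y]$.

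The condition on $H$ involves $\lambda$ only on $(b,\infty)$. It holds with $H_0=q/(q-1/c_1)$ if $x\alpha(x)\ge c_1>1/q$ for $x\ge b$. Indeed, under $\P_b$ and for $k\le H$, we then have $\sum_{i\le k}e_i/c_1\ge\sum_{i\le k}\log(Y_i/Z_{i-1})\ge(k-1)q$, and Wald's identity applies.

\subsection{Regeneration of the discrete model}

Step $k$ \emph{crosses} $u>0$ if $Z_{k-1}\le u<Y_k$. Let $\sigma_1(u)<\sigma_2(u)<\cdots$ be the steps that cross $u$, with $\sigma_i(u)=\infty$ if there are fewer than $i$. Let $N_n(u)$ be the number of them among the first $n$ steps. Under $\P_u$ we have $\sigma_1(u)=1$, and we define
\[\tau_u=\sigma_2(u)-1,\qquad U_n(u)=\E_u[N_n(u)],\qquad p_u(y)=\P_u\Big(\exists\,k\in[0,\sigma_2(u)):Z_k\le y\Big).\]
The function $p_u$ is nondecreasing and $p_u(u)=1$. For a given initial law $\mu$ we put $G_n(y)=\E_\mu[N_n(y)]$.

\begin{prop}\label{p1}
Let $u>0$ and let $\mu$ be any initial law.
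\begin{enumerate}
\item On an extension of the probability space there are i.i.d.\ variables $\xi_1,\xi_2,\dots$ of law $\pl(u,\cdot)$ such that $\xi_i=Y_{\sigma_i(u)}$ whenever $\sigma_i(u)<\infty$.
\item We have
\begin{equation}\label{renew}
n\le U_n(u)\,\E_u[\tau_u\wedge n]\le2n .
\end{equation}
\item For $0<y\le u$ and real $k\ge1$,
\begin{equation}\label{tail}
\P_\mu\big(N_n(y)<k,\ \sigma_1(u)\le n/2\big)\le\frac{8k}{p_u(y)\,U_n(u)} .
\end{equation}
\item For measurable $\psi\ge0$ and $0<y\le u$,
\begin{equation}\label{occ}
\E_\mu\sum_{k\le n}\psi(Y_k)=\int_0^\infty\psi\,\alpha\,G_n,\qquad G_n(y)\le e^{\int_y^u\alpha}\,G_n(u).
\end{equation}
If $Q=Q_\kappa$ and $\mu=\delta_b$, then
\begin{equation}\label{bal}
G_n(y)\le\int_y^{y/\kappa}\alpha\,G_n\qquad(0<y<b).
\end{equation}
\end{enumerate}
\end{prop}

\subsection{Construction of a nonparametric estimator}

The estimator uses $v$, the bound $M$, and an integer $\ell\ge1$, which is the largest smoothness considered.

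We begin with a compact interval $I\subset(0,\infty)$ with left endpoint $u$ and length $|I|$. Put
\[\|g\|_I^2=\frac1{|I|}\int_Ig^2,\qquad A_I=M\int_I\frac{dx}{v(x)},\qquad \varsigma_I=11\ell^3e^{2A_I}\Big(1+M+\frac{\sup_Iv}{|I|}\Big).\]
Let $(\xi_i)$ be the sample attached to $u$, and let $m\in\{1,2,4,\dots\}$. Define
\[S_m(y)=\frac1m\sum_{i\le m}\one_{\{\xi_i\ge y\}},\qquad
\widehat\Lambda_m=\frac1m\sum_{i\le m}\frac{v(\xi_i)\one_I(\xi_i)}{S_m(\xi_i)\vee e^{-A_I}}\,\delta_{\xi_i}.\]
For $K\in\{1,2,4,\dots,m\}$, cut $I$ into $K$ equal cells. Let $\Pi_K$ be the orthogonal projection of $L^2(I)$ onto the functions that are polynomials of degree less than $\ell$ on each cell. It acts on finite measures through its kernel. Set
\[\widehat\lambda_{m,K}=\Pi_K\widehat\Lambda_m,\qquad t_K=2\varsigma_I\sqrt{K/m},\qquad
B(K)=\max_{K'\ge K}\big(\|\widehat\lambda_{m,K'}-\widehat\lambda_{m,K}\|_I-t_{K'}\big)_+ ,\]
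where $K'$ ranges over the same set as $K$. Let $\widehat K$ be the smallest minimiser of $B(K)+t_K$, and put $\widetilde\lambda_{I,m}=\widehat\lambda_{m,\widehat K}$. Let $P_{I,m}$ be the polynomial $\widehat\lambda_{m,1}$, extended to the real line. If $N_n(u)\ge1$, let $m(I)$ be the largest power of two not exceeding $N_n(u)$. For $m=m(I)$, all these objects are functions of the data.

\emph{If $d>0$}, we take $\widetilde\lambda_{\D,m(\D)}$, or $0$ when $N_n(d)=0$.

\emph{If $d=0$}, we fix $\bar s\in(0,\ell]$ and put
\[x_j=b2^{-j},\quad I_j=[x_j,x_{j-1}],\quad\varpi_j=\varsigma_{I_j}^2\,4^{j\bar s},\quad
\widehat J=\min\{j\ge1:N_n(x_j)<\varpi_j\}.\]
On each $I_j$ with $j<\widehat J$ we take $\widetilde\lambda_{I_j,m(I_j)}$. On the remaining interval $[0,x_{\widehat J-1})$ we take $P_{I,m(I)}$ with $I=I_{\widehat J-1}$, or $0$ when $\widehat J=1$.

In both cases, $\widehat\lambda_n$ is the resulting function truncated to $[0,M]$.

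\subsection{Rate of convergence}

Infima are over all estimators $\check\lambda$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparisons for large $n$, up to constants that depend neither on $n$ nor on the member of the class.

\begin{theorem}\label{th1}
Let $d>0$ and $0<s\le\ell$.
\begin{enumerate}
\item For every $\lambda\in\Hs(\D,M)$, every $Q$, every $\mu$ and every $n\ge2$,
\[\E_\mu\|\widehat\lambda_n-\lambda\|^2_{L^2(\D)}\le C\,U_n(d)^{-r}+M^2b\,\P_\mu(\sigma_1(d)>n/2),\]
where $C$ depends only on $(s,\ell,M,\D,v)$.
\item Let $U_n^0$ be the value of $U_n(d)$ for the rate $\lambda_0$. For every $n\ge2$,
\[c\,(U_n^0)^{-r}\le\inf_{\check\lambda}\sup_{\mathcal N(\lambda_0)}\E_d\|\check\lambda-\lambda\|_{L^2(\D)}^2
\le\sup_{\mathcal N(\lambda_0)}\E_d\|\widehat\lambda_n-\lambda\|_{L^2(\D)}^2\le C\,(U_n^0)^{-r},\]
where $c,C>0$ depend only on $(s,\ell,M,\D,v,a,\kappa)$.
\end{enumerate}
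\end{theorem}

By \eqref{renew}, the rate $n^{-r}$ is attainable on $\mathcal N(\lambda_0)$ if and only if $\E_d[\tau_d]<\infty$ under $\lambda_0$. Uniformly consistent estimation is possible if and only if $\tau_d$ is almost surely finite. In the ergodic settings of \cite{K,KS}, $N_n(d)/n$ converges to a positive constant with mean squared error $O(1/n)$ (see \cite[Proposition 2]{K} and \cite[Lemma 1]{KS}). Then $U_n(d)\asymp n$, the last term in part 1 is $O(1/n)$, and we recover their rate with no extra factor.

The next two theorems concern the whole interval $[0,b]$.

\begin{theorem}\label{th2}
Suppose that $v_0x\le v(x)\le v_1$ on $(0,b]$ for some $v_0,v_1>0$, and take $\bar s=\ell$. For $\beta>0$ put
\[\rho_n=(\log n)^{1/(2\beta)}\exp\Big(-\sqrt{\tfrac{2}{\beta}\log(1/\kappa)\log n}\Big).\]
For every $0<s\le\ell$,
\[\sup_{\mathcal F_\beta}\E_b\|\widehat\lambda_n-\lambda\|_{L^2(0,b)}^2\lesssim\rho_n^{2s+1}.\]
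Suppose also that $\mathcal F_\beta$ contains a pair $(\lambda_0,Q_\kappa)$ with $\lambda_0\in\Hs([0,b],M/2)$, $\int_0^b\lambda_0/v<L$, and $\lambda_0(x)/v(x)\le a'x^{\beta-1}$ on $(0,b]$ for some $a'$. Then
\[\inf_{\check\lambda}\ \sup_{\lambda:(\lambda,Q_\kappa)\in\mathcal F_\beta}\E_b\|\check\lambda-\lambda\|_{L^2(0,b)}^2\asymp\rho_n^{2s+1}.\]
\end{theorem}

In Theorems \ref{th1} and \ref{th2}, the estimator uses none of $s,\beta,\kappa,a,L,H_0$.

For the class $\mathcal G(\lambda_*)$, let $\theta$ be the unique real solution of
\[\Gamma(\theta)=1,\qquad\text{where}\quad\Gamma(\vartheta)=\lambda_*\int_0^qe^{\vartheta t}dt .\]
The function $\Gamma$ is strictly increasing, and $\theta$ has the sign of $1-\lambda_*q$.

\begin{theorem}\label{th3}
Suppose that $\mathcal G(\lambda_*)$ contains a rate $\lambda_0\in\Hs([0,b],M/2)$, and put $\theta_s=2+1/(2s)$. Then
\[\inf_{\check\lambda}\sup_{\mathcal G(\lambda_*)}\E_b\|\check\lambda-\lambda\|_{L^2(0,b)}^2\asymp
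\begin{cases}
n^{-(2s+1)/(2s+\theta)}&\text{if }\theta>\theta_s,\\
n^{-2s/(2s+1)}\log n&\text{if }\theta=\theta_s,\\
n^{-2s/(2s+1)}&\text{if }0<\theta<\theta_s,\\
n^{-s/(2s+1)}&\text{if }\theta=0,\\
1&\text{if }\theta<0 .
\end{cases}\]
These rates are attained by $\widehat\lambda_n$ with $\bar s=s\le\ell$.
\end{theorem}

Here the estimator does not use $\lambda_*$. Like that of \cite{K}, it does use $s$, and we make no claim of adaptation to $s$ in Theorem \ref{th3}. For an arbitrary initial law, the upper bounds of Theorems \ref{th2} and \ref{th3} hold with the additional term $M^2b\,\P_\mu(\sigma_1(b)>n/2)$; see Proposition \ref{p3}.

\subsection{Examples}

The TCP process has $v=1$, $\lambda_0(x)=x$ and $\kappa=1/2$. It satisfies the hypotheses of Theorem \ref{th2} with $\beta=2$ and suitable constants as soon as $b^2>1/\log2$. The minimax risk on $[0,b]$ is of order
\[(\log n)^{(2s+1)/4}\exp\big(-(2s+1)\sqrt{\log2\,\log n}\big).\]
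Thus the loss of accuracy at small sizes observed in \cite{K} cannot be avoided by any estimator. The bacterial model simulated there has $v(x)=\lambda_0(x)=x$ and $\kappa=1/3$, and corresponds to $\beta=1$.

For a bacterium with equal division and a Lipschitz rate with $\lambda(0)>0$, Theorem \ref{th3} gives the usual rate $n^{-2/3}$ on $[0,b]$ exactly when
\[0.537\approx\frac{5/2}{2^{5/2}-1}<\lambda(0)<\frac1{\log2}\approx1.443 .\]
Below this range small cells are too rare, and above it the line of descent drifts to size $0$.

\section{Proof}\label{s4}

The letters $c,C$ denote positive constants that may change from line to line. Truncation to $[0,M]$ does not increase the error, and it makes the loss at most $M^2b$.

\subsection{Proof of Proposition \ref{p1}}

\begin{proof}[Regeneration]
Write $\sigma_i=\sigma_i(u)$. By \eqref{kernel}, for $z\le u$, the law $\pl(z,\cdot)$ conditioned on $(u,\infty)$ is $\pl(u,\cdot)$. The event $\{\sigma_i=k\}$ has the form $E\cap\{Y_k>u\}$, with $E\in\mathscr A_{k-1}$ and $E\subset\{Z_{k-1}\le u\}$. Given this event and $\mathscr A_{k-1}$, the sequence $(Y_{k-1+j},Z_{k-1+j})_{j\ge1}$ therefore has the law of $(Y_j,Z_j)_{j\ge1}$ under $\P_u$. Call $(Y_k,Z_k)_{\sigma_i\le k<\sigma_{i+1}}$ the $i$th \emph{cycle}. If there are finitely many cycles, append independent copies of the first cycle under $\P_u$. The resulting sequence is i.i.d., and $\{\sigma_i\le n\}$ is independent of the $i$th cycle. This proves part 1.
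\end{proof}

\begin{proof}[Number of crossings]
Let $\tau^{(i)}\in[1,\infty]$ be the length of the $i$th cycle. Under $\P_u$, $N_n(u)$ is the first $i$ for which $\sum_{j\le i}(\tau^{(j)}\wedge n)\ge n$. At that index the sum is at most $2n$. Wald's identity gives \eqref{renew}, which is a classical renewal bound \cite{Er}.

For \eqref{tail} we may assume $p_u(y)>0$. If $y<u$, call a cycle successful when one of its $Z_k$ is at most $y$. If $y=u$, call every cycle successful. The probability of success is $p_u(y)$. If cycle $i$ is successful and $\sigma_{i+1}<\infty$, some step in $(\sigma_i,\sigma_{i+1}]$ crosses $y$. Let $\nu$ be the index of the $\lceil k\rceil$th success. On the event in \eqref{tail} we have $\sigma_{\nu+1}>n$, hence $\sum_{i\le\nu}(\tau^{(i)}\wedge n)>n/2$. By Markov's inequality and Wald's identity, this has probability at most $2\lceil k\rceil\E_u[\tau_u\wedge n]/(np_u(y))$. Now apply \eqref{renew}.
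\end{proof}

\begin{proof}[End of the proof of Proposition \ref{p1}]
By \eqref{kernel}, the density of $Y_k$ at $y$ is $\alpha(y)$ times the probability that step $k$ crosses $y$. A step that crosses $y$ also crosses $u\ge y$ with conditional probability $e^{-\int_y^u\alpha}$. These two facts give \eqref{occ}. Since $Z_{k-1}$ and $Z_k$ are smaller than $Y_k$,
\[\one_{\{Z_{k-1}\le y<Y_k\}}-\one_{\{Z_k\le y<Y_k\}}=\one_{\{Z_{k-1}\le y\}}-\one_{\{Z_k\le y\}}.\]
If $Z_0>y$ and $Q=Q_\kappa$, summation gives $N_n(y)\le\#\{k\le n:y<Y_k\le y/\kappa\}$, and \eqref{bal} follows.
\end{proof}

\subsection{Rate of convergence for the empirical measure}

Put $\gamma=4s+2$, so that $r'=1-1/\gamma$ is larger than $r$. For a random variable $W\ge0$, write $[W]_\gamma=(\E W^\gamma)^{1/\gamma}$. We first treat a fixed sample size.

\begin{prop}\label{p2}
Let $\lambda\in\Hs(I,M)$ with $s\le\ell$. For all powers of two $K\le m$,
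\[\big[\|\widetilde\lambda_{I,m}-\lambda\|_I^2\big]_\gamma\le C\Big(M^2\Big(\frac{|I|}K\Big)^{2s}+\frac{\varsigma_I^2K}m\Big),\qquad
\big[\|P_{I,m}-\Pi_1\lambda\|_I^2\big]_\gamma\le C\,\frac{\varsigma_I^2}m,\]
where $C$ depends only on $s$.
\end{prop}

\begin{proof}
We use two inequalities for an i.i.d.\ sample of size $m$. First, let $W=\sup_Fm^{-1}\sum_i(F(\xi_i)-\E F(\xi_i))$ over a separable class with $|F-\E F|\le R$ and $\operatorname{Var}F\le\sigma^2$. Bousquet's inequality \cite{Bou} implies that, with probability at least $1-e^{-x}$,
\begin{equation}\label{bous}
W\le2\E W+\sigma\sqrt{2x/m}+4Rx/(3m).
\end{equation}
Second, if $S$ is the survival function of $\xi_1$, then $\|S_m-S\|_\infty\le\sqrt{x/(2m)}$ with probability at least $1-2e^{-x}$ \cite{Mas}.

Write $A=A_I$ and $\varsigma_0=e^A(1+M+\sup_Iv/|I|)$. On $I$ we have $S\ge e^{-A}$, and $\xi_1$ has density $\lambda S/v$. Define $\bar\Lambda$ as $\widehat\Lambda_m$, with $S$ in place of $S_m\vee e^{-A}$. Its mean is $\lambda(y)\,dy$ on $I$. The Legendre basis shows that the kernel of $\Pi_K$ is bounded in absolute value by $\ell^2$ times that of $\Pi_K^0$, the projection onto piecewise constants. It also shows that $\|g\|_\infty\le\ell\sqrt K\|g\|_I$ on the range of $\Pi_K$.

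The variable $W=\|\Pi_K\bar\Lambda-\Pi_K\lambda\|_I$ is a supremum of the above form, over the functions $F=gv\one_I/(|I|S)$ with $g$ in the unit ball of that range. These satisfy $|F|\le\ell\sqrt K\varsigma_0$ and $\E F^2\le\varsigma_0^2$. Summing variances over an orthonormal basis gives $\E W^2\le\ell K\varsigma_0^2/m$. Since $K\le m$, for $x\ge1$ the right side of \eqref{bous} is at most $5\ell\varsigma_0(\sqrt K+x)/\sqrt m$.

The density of $\widehat\Lambda_m$ with respect to $\bar\Lambda$ differs from $1$ by at most $e^A\|S_m-S\|_\infty\le e^A$. Moreover $\|\Pi_K^0\bar\Lambda\|_I\le\|\Pi_K\bar\Lambda\|_I\le M+W$. Hence $\Xi_K=\widehat\lambda_{m,K}-\Pi_K\lambda$ satisfies
\[\|\Xi_K\|_I\le(1+\ell^2e^A)W+\ell^2e^AM\|S_m-S\|_\infty .\]
It follows that
\begin{equation}\label{dev}
\P\big(\|\Xi_K\|_I>\varsigma_I(\sqrt K+x)/\sqrt m\big)\le3e^{-x}\qquad(x\ge0),
\end{equation}
the case $x<1$ being trivial. Taking $K=1$ proves the second claim.

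Let $\Delta=\max_K(\|\Xi_K\|_I-t_K)_+$. By \eqref{dev}, $\P(\Delta>\varsigma_Ix/\sqrt m)\le3e^{-x}\sum_Ke^{-\sqrt K}$, so $[\Delta^2]_\gamma\le C\varsigma_I^2/m$. Taylor's formula gives $b_K:=\|\lambda-\Pi_K\lambda\|_I\le M(|I|/K)^s$. For $K'\ge K$,
\[\widehat\lambda_{m,K'}-\widehat\lambda_{m,K}=(\Pi_{K'}-\Pi_K)\lambda+(\mathrm{Id}-\Pi_K)\Xi_{K'},\]
so $B(K)\le b_K+\Delta$. The distance $\|\widehat\lambda_{m,\widehat K}-\widehat\lambda_{m,K}\|_I$ is at most $B(K)+t_{\widehat K}$ if $\widehat K\ge K$, and at most $B(\widehat K)+t_K$ otherwise. By the definition of $\widehat K$, both quantities are at most $2B(K)+2t_K$. Therefore $\|\widetilde\lambda_{I,m}-\lambda\|_I\le3(b_K+t_K+\Delta)$, which proves the first claim.
\end{proof}

The size $m(I)$ is not independent of the sample. The next lemma shows that this costs only a constant.

\begin{lemma}\label{l1}
Let $k\ge1$ and $U\ge0$, and let $m$ range over the powers of two with $m\ge k/2$. If $[W_m]_\gamma\le m^{-r}$ and $\P(E_m)\le16m/U$ for all such $m$, then
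\[\sum_m\E[W_m\one_{E_m}]\le C(k\vee U)^{-r},\]
where $C$ depends only on $s$.
\end{lemma}

\begin{proof}
By H\"older's inequality the sum is at most $\sum_mm^{-r}\min(1,16m/U)^{r'}$. This is at most $Ck^{-r}$. Splitting it at $m=U$ and using $r'>r$ shows that it is also at most $CU^{-r}$.
\end{proof}

We can now bound the risk on $[0,b]$ with no assumption on the long-time behaviour.

\begin{prop}\label{p3}
Let $d=0$, $s\le\bar s\le\ell$ and $\lambda\in\Hs([0,b],M)$. Then
\[\E_\mu\|\widehat\lambda_n-\lambda\|_{L^2(0,b)}^2\le C\sum_{j\ge1}2^{-j(2s+1)}\min\Big(1,\frac{\varpi_j}{p_b(x_j)U_n(b)}\Big)^r+M^2b\,\P_\mu(\sigma_1(b)>n/2),\]
where $C$ depends only on $(s,\ell,M,b)$. The last term vanishes for $\mu=\delta_b$.
\end{prop}

\begin{proof}
It suffices to bound the loss on $\Omega=\{\sigma_1(b)\le n/2\}$. Put $U_{n,j}=p_b(x_j)U_n(b)$.

\emph{The blocks $j<\widehat J$.} Here $m(I_j)\ge\varpi_j/2$. For $m\ge\varpi_j/2$, let $K$ be the largest power of two not exceeding $(2m/\varpi_j)^{1/(2s+1)}$. Then $1\le K\le m$. Since $\varsigma_{I_j}^2\le4^{-js}\varpi_j$, Proposition \ref{p2} gives
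\[\Big[\int_{I_j}(\widetilde\lambda_{I_j,m}-\lambda)^2\Big]_\gamma\le C2^{-j(2s+1)}(\varpi_j/m)^r .\]
By \eqref{tail}, $\P_\mu(\Omega,\,m(I_j)=m)\le16m/U_{n,j}$. Lemma \ref{l1} with $k=\varpi_j$ bounds the contribution of this block by $C$ times the $j$th term of the series.

\emph{The remaining interval.} By \eqref{tail}, $\P_\mu(\Omega,\widehat J=j)\le\min(1,8\varpi_j/U_{n,j})$. As the loss is bounded, this settles the case $\widehat J=1$. Let $j\ge2$ and $I=I_{j-1}$. By scaling and equivalence of norms, every polynomial $P$ of degree less than $\ell$ satisfies $\sup_{[0,x_{j-1}]}|P|\le C\|P\|_I$. We apply this to the difference between $P_{I,m}$ and the Taylor polynomial of $\lambda$ at $0$. On $\{\widehat J=j\}$ it gives
\[\int_0^{x_{j-1}}(P_{I,m(I)}-\lambda)^2\le C2^{-j}\Big(4^{-js}+\sum_{m\ge\varpi_{j-1}/2}\|P_{I,m}-\Pi_1\lambda\|_I^2\Big),\]
where the sum is over powers of two. By Proposition \ref{p2}, the norm $[\,\cdot\,]_\gamma$ of the right side is at most $C2^{-j(2s+1)}$. By H\"older's inequality and $r'>r$, its expectation on $\Omega\cap\{\widehat J=j\}$ is again at most $C$ times the $j$th term.
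\end{proof}

\subsection{A general lower bound}

Fix a smooth function $\varphi\ge0$, not identically zero, with support in $(0,1)$. Given finitely many intervals $J_i\subset\D\setminus\{0\}$ with disjoint interiors and lengths $h_i$, put
\[g_i(x)=\varepsilon h_i^s\varphi\Big(\frac{x-\inf J_i}{h_i}\Big),\qquad\lambda_\omega=\lambda_0+\sum_i\omega_ig_i,\qquad\omega_i\in\{0,1\}.\]
The sum has supremum norm at most $\varepsilon b^s\|\varphi\|_\infty$, and H\"older seminorm at most $2\varepsilon$ times that of $\varphi$. We always take $\varepsilon$ so small, depending on $(s,M,b)$, that the sum lies in $\Hs(\D,M/2)$. Fix $Q$ and $\mu$, and let $G_n^\omega$ be $G_n$ for the rate $\lambda_\omega$.

\begin{prop}\label{p4}
Suppose that $\lambda_0>0$ on the $J_i$ and that, whenever $\omega_i=0$,
\begin{equation}\label{KL}
\int_{J_i}\min\Big(g_i,\frac{g_i^2}{\lambda_0}\Big)\frac{G_n^\omega}v\le\frac12 .
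\end{equation}
Then every estimator has risk at least $\frac18\varepsilon^2\|\varphi\|_{L^2}^2\sum_ih_i^{2s+1}$ at one of the $\lambda_\omega$.
\end{prop}

\begin{proof}
We follow Assouad's argument \cite[Chapter 2]{Tsy}. Let $\omega_i=0$, and let $\omega'$ differ from $\omega$ only at $i$. By \eqref{kernel}, the log-likelihood ratio of $\lambda_\omega$ against $\lambda_{\omega'}$ is
\[\int N_n\,\frac{g_i}v-\sum_{k\le n}\one_{J_i}(Y_k)\log\Big(1+\frac{g_i}{\lambda_0}\Big)(Y_k).\]
By \eqref{occ}, the Kullback--Leibler divergence is $\int_{J_i}\big(g_i-\lambda_0\log(1+g_i/\lambda_0)\big)G_n^\omega/v$. This is at most $1/2$, because $t-\log(1+t)\le\min(t,t^2)$ for $t\ge0$. By Pinsker's inequality the total variation distance is at most $1/2$. For any function, the two losses on $J_i$ add up to at least $\|g_i\|_{L^2}^2/2$. The two risks on $J_i$ therefore add up to at least $\|g_i\|_{L^2}^2/4$. Average over $\omega$ and sum over $i$.
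\end{proof}

\subsection{Proof of Theorem \ref{th1}}

\begin{proof}[Part 1]
Proposition \ref{p2}, with $K$ within a factor $2$ of $m^{1/(2s+1)}$, gives $[\|\widetilde\lambda_{\D,m}-\lambda\|_\D^2]_\gamma\le Cm^{-r}$. By \eqref{tail} with $y=u=d$, the event $E_m=\{m(\D)=m,\ \sigma_1(d)\le n/2\}$ has probability at most $16m/U_n(d)$. These events cover $\{\sigma_1(d)\le n/2\}$. Apply Lemma \ref{l1} with $k=1$.
\end{proof}

For part 2 we must show that changing $\lambda$ on $\D$ does not change the order of the number of crossings.

\begin{lemma}\label{l2}
For $\lambda\in\mathcal N(\lambda_0)$, $n\ge2$ and $y\in\D$,
\[cU_n^0\le U_n(d)\le CU_n^0,\qquad\E_d[N_n(y)]\le CU_n^0,\]
where $c,C$ depend only on $(M,\D,v,a,\kappa)$.
\end{lemma}

\begin{proof}
Call step $k$ \emph{active} if $Z_{k-1}\le b$ and $Y_k>d$. Every step that crosses a point of $\D$ is active. Given $\mathscr A_{k-1}$ and that step $k$ is active, $Y_k$ has law $\pl(z,\cdot)$ with $z=Z_{k-1}\vee d\in\D$. Under the same conditioning, it is already determined whether step $k$ crosses $d$.

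With conditional probability at least some $c_0>0$, an active step has $Y_k\le\min(2,\kappa^{-1/2})z$, because $\lambda\ge a$ on $[d,2b]$. In that case $Z_k\le\sqrt\kappa\,z$. If then $Z_k>d$, the next step is active. If $Z_k\le d$, the next active step, if there is one, crosses $d$. Choose an integer $k_1$ with $\kappa^{k_1/2}b\le d$. From any active step onwards, with probability at least $c_0^{k_1}$, the current cycle at level $d$ contains at most $k_1$ active steps. So the mean number of active steps in a cycle is at most $C_1=k_1c_0^{-k_1}$. Summing over the cycles begun by step $n$ gives $\E_d[N_n(y)]\le C_1U_n(d)$ for $y\in\D$.

Given $Y_k=y$, let $\psi(y)$ be the mean of $(k'-k)\wedge n$, where $k'\le\infty$ is the first active step after $k$. The sub-Markov kernel of inactive steps involves only $Q$ and the values of $\lambda$ outside $\D$. Hence $\psi$ is the same for all $\lambda\in\mathcal N(\lambda_0)$. Put $W(\lambda)=\int\psi(y)\,\pl(d,dy)$. The length $\tau_d$ is the sum of the gaps $k'-k$ over the active steps $k$ of the first cycle, and step $1$ is one of them. Since $\pl(z,\cdot)\le e^{A_\D}\pl(d,\cdot)$ for $z\in\D$, we get
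\[W(\lambda)\le\E_d[\tau_d\wedge n]\le C_1e^{A_\D}W(\lambda).\]
By \eqref{kernel}, each of $\pl(d,\cdot)$ and $\mathcal P_{\lambda_0}(d,\cdot)$ is at most $(M/a)e^{A_\D}$ times the other. So $W(\lambda)$ and $W(\lambda_0)$ are comparable, and \eqref{renew} completes the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th1}]
The upper bound in part 2 follows from part 1 and Lemma \ref{l2}. For the lower bound, cut $\D$ into $K=\lceil(U_n^0)^{1/(2s+1)}\rceil$ equal intervals $J_i$. All the $\lambda_\omega$ belong to $\mathcal N(\lambda_0)$. By Lemma \ref{l2}, the left side of \eqref{KL} is at most $C\varepsilon^2K^{-2s-1}U_n^0\le C\varepsilon^2$. For a small fixed $\varepsilon$, Proposition \ref{p4} gives the lower bound $cK^{-2s}$. This is at least $c(U_n^0)^{-r}$, since $U_n^0\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

From now on $Z_0=b$, and we write $U_n=U_n(b)=G_n(b)$ and $p=p_b$. In a cycle at level $b$, the number of steps with $Y_k>b$ has the law of $H$. Together with \eqref{occ}, this gives
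\begin{equation}\label{count}
\sum_{k\le n}\P_b(Y_k>b)\le H_0U_n,\qquad n\le H_0U_n+\int_0^b\alpha\,G_n .
\end{equation}
Put
\[\Phi(t)=\tfrac12\beta qt^2+t\log t\qquad(t\ge1).\]
We shall see that the level $b\kappa^k$ is reached with frequency $e^{-\Phi(k)+O(k)}$ in the worst case. The error $O(k)$ shifts the critical value of $k$ by a bounded amount, which is why the rate is exact up to constants.

\begin{lemma}\label{l3}
Let $\beta\ge0$, and suppose that $\alpha(x)\ge ax^{\beta-1}$ on $(0,2b]$. Then $p(b\kappa^{k-1})\ge e^{-\Phi(k)-Ck}$ for all integers $k\ge2$, where $C$ depends only on $(a,b,\beta,\kappa)$.
\end{lemma}

\begin{proof}
Let $\eta=\min(1,q)$ and $z_i=b\kappa^i(1+\eta/k)^i$. Consider the event that $Y_i\le(1+\eta/k)z_{i-1}$ for $1\le i\le k$. On it $Z_i\le z_i$ for all $i\le k$, so that $Z_k\le b\kappa^ke^\eta\le b\kappa^{k-1}$. Also $Y_i\le b\kappa e^\eta\le b$ for $2\le i\le k$, so that $\sigma_2(b)>k$. Given $\mathscr A_{i-1}$, on $\{Z_{i-1}\le z_{i-1}\}$, the $i$th condition holds with probability at least
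\[1-\exp\big(-az_{i-1}^\beta\log(1+\eta/k)\big)\ge c\,\kappa^{\beta(i-1)}/k .\]
The product of these bounds is at least $c^k\kappa^{\beta k^2/2}k^{-k}$.
\end{proof}

For large $n$ define $s_n$ by $\Phi(s_n)=\log n$. Completing the square gives
\[s_n+\frac{\log s_n}{\beta q}=\sqrt{\frac{2\log n}{\beta q}}+o(1).\]
Consequently $s_n\asymp\sqrt{\log n}$ and
\begin{equation}\label{rho}
\kappa^{s_n}\asymp s_n^{1/\beta}e^{-\sqrt{2q\log n/\beta}}\asymp\rho_n .
\end{equation}

\begin{proof}[The upper bound]
By \eqref{occ}, $\int_0^b\alpha G_n\le(e^L-1)U_n$. So \eqref{count} gives $U_n\ge cn$. The bounds on $v$ give $A_{I_j}\le M\log2/v_0$ and $\varpi_j\le C4^{j(\ell+1)}$.

Let $k=\lfloor s_n\rfloor-k_0$, where $k_0$ is a fixed integer. If $x_j\ge b\kappa^{k-1}$, then $\varpi_j\le e^{Ck}$, and Lemma \ref{l3} bounds $p(x_j)$ from below. For the other $j$ we bound the minimum in Proposition \ref{p3} by $1$. The risk is thus at most
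\[C\big(e^{\Phi(k)+Ck}/n\big)^r+C\kappa^{k(2s+1)},\]
with $C$ independent of $k_0$. Now $\log n-\Phi(k)\ge\beta qk_0k$. For $k_0$ large enough, the first term is smaller than the second. We conclude by \eqref{rho}.
\end{proof}

\begin{proof}[The lower bound]
Work under $(\lambda_0,Q_\kappa)$. Starting from $G_n\le n$, inequality \eqref{bal} gives by induction on $k\ge0$
\[G_n(y)\le n\,\frac{(a'/\beta)^k}{k!}\,y^{\beta k}\kappa^{-\beta k(k+1)/2}\qquad(0<y\le b\kappa^k).\]
The induction step uses $\int_0^{y/\kappa}x^{\beta(k+1)-1}dx=(y/\kappa)^{\beta(k+1)}/(\beta(k+1))$. Since $k!\ge(k/e)^k$, we obtain $G_n\le ne^{-\Phi(k)+Ck}$ on $(0,b\kappa^k]$ for $k\ge1$.

Take $k=\lceil s_n\rceil+k_0$. Then $\Phi(k)-\log n\ge\beta qk_0k/2$. For a large fixed $k_0$ it follows that $G_n\le e^{-k}$ on $(0,b\kappa^k]$. Apply Proposition \ref{p4} with the single interval $J_1=[b\kappa^k/2,b\kappa^k]$. Since $v(x)\ge v_0x$, we have $\int g_1/v\le C\kappa^{ks}\to0$. So, for large $n$, condition \eqref{KL} holds and $(\lambda_0+g_1,Q_\kappa)\in\mathcal F_\beta$. The minimax risk is therefore at least $c\kappa^{k(2s+1)}\asymp\rho_n^{2s+1}$.
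\end{proof}

\subsection{Proof of Theorem \ref{th3}}

Here $\alpha(x)=\lambda(x)/x$, and all estimates are uniform over $\mathcal G(\lambda_*)$. With $\delta=\frac12\min(s,1)$, the H\"older condition gives $\lambda(x)=\lambda_*+O(x^{2\delta})$ on $[0,b]$.

\begin{lemma}\label{l4}
For $0<y<b$,
\[G_n(y)\le Cy^\theta U_n,\qquad p(y)\ge c\Big(\int_{\kappa y}^bx^{-\theta-1}dx\Big)^{-1}.\]
\end{lemma}

\begin{proof}
For every real $\vartheta$,
\[\lambda_*\int_y^{y/\kappa}x^{\vartheta-1}dx=\Gamma(\vartheta)y^\vartheta,\qquad
\lambda_*\int_{\kappa y}^yx^{-\vartheta-1}dx=\Gamma(\vartheta)y^{-\vartheta}.\]
Put $\psi(y)=y^\theta(1-y^\delta)$ and $w(y)=y^{-\theta-1}(1-y^\delta)$. As $y\to0$,
\begin{align}
\psi(y)-\int_y^{y/\kappa}\alpha\psi&=\big(\Gamma(\theta+\delta)-1\big)y^{\theta+\delta}+O(y^{\theta+2\delta}),\label{super}\\
\lambda(y)\int_{\kappa y}^yw-yw(y)&=\big(1-\Gamma(\theta-\delta)\big)y^{-\theta+\delta}+O(y^{-\theta+2\delta}).\label{sub}
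\end{align}
Both leading coefficients are positive. Choose $x_*>0$ such that both expressions are nonnegative on $(0,x_*]$ and $x_*/\kappa\le\min(b,2^{-1/\delta})$.

By \eqref{occ}, $G_n\le CU_n$ on $[x_*,b]$. Hence, for a large constant $C_2$, the bounded function $D=(G_n-C_2U_n\psi)_+$ on $(0,x_*/\kappa]$ vanishes on $[x_*,x_*/\kappa]$. By \eqref{bal} and \eqref{super}, $D(y)\le\int_y^{x_*}\alpha D$ for $y\le x_*$. Gronwall's lemma gives $D=0$, which proves the first claim.

By Lemma \ref{l3} with $\beta=0$, we have $p(x_*/2)\ge c$. The integral in the second claim is bounded away from $0$, so the claim holds for $y\ge x_*/2$. Now let $y<z\le x_*/2$. Start $X$ at $z$, and stop it at the first time $\zeta$ when it reaches $x_*$ or enters $(0,y]$. This time has finite mean: from any point of $(y,x_*)$, the process flows to $x_*$ in bounded time with probability bounded from below. Let $F(x)=\int_x^{x_*}w$. The generator applied to $F$ is
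\[xF'(x)+\lambda(x)\big(F(\kappa x)-F(x)\big),\]
which is nonnegative on $(0,x_*]$ by \eqref{sub}. Since $F$ decreases, $F(x_*)=0$ and $X(\zeta)\ge\kappa y$, Dynkin's formula gives
\[F(x_*/2)\le F(z)\le F(\kappa y)\,\P_z(X(\zeta)\le y).\]
We have $F(\kappa y)\le\int_{\kappa y}^bx^{-\theta-1}dx$. The second claim follows from the Markov property at the first $k$ with $Z_k\le x_*/2$; if that $Z_k$ is already at most $y$, nothing more is needed.
\end{proof}

\begin{lemma}\label{l5}
We have $U_n\asymp n$ if $\theta>0$, $U_n\asymp\sqrt n$ if $\theta=0$, and $U_n\asymp1$ if $\theta<0$.
\end{lemma}

\begin{proof}
We always have $1\le U_n\le n$, and \eqref{renew} gives $U_n\le2/\P_b(\tau_b\ge n)$.

If $\theta>0$, Lemma \ref{l4} gives $\int_0^b\alpha G_n\le CU_n$, and \eqref{count} gives $U_n\ge cn$.

If $\theta<0$, Lemma \ref{l4} gives $p\ge c$ on $(0,b)$. Since $Z_k\ge b\kappa^k$, we get $\P_b(\tau_b\ge n)\ge p(b\kappa^n)\ge c$.

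Let $\theta=0$, that is, $\lambda_*q=1$. Put
\[V(x)=\int_{x\wedge b}^b\alpha,\qquad\Delta(y)=\int_{\kappa y}^y\alpha-1,\qquad\Sigma_k=\sum_{i\le k}(1-e_i).\]
For $y\le b$ we have $|\Delta(y)|\le Cy^{2\delta}$ and $a\log(b/y)\le V(y)\le M\log(b/y)$. Almost surely, $Y_k\le b$ if and only if $e_k\le V(Z_{k-1})$, and then
\begin{equation}\label{walk}
V(Y_k)=V(Z_{k-1})-e_k,\qquad V(Z_k)=V(Z_{k-1})+1-e_k+\Delta(Y_k).
\end{equation}

\emph{Lower bound on $U_n$.} If $Y_k>b$, then $V(Z_k)\le Mq$, so that
\[V(Z_k)-V(Z_{k-1})\le1-e_k+Mq+(e_k-V(Z_{k-1}))_+ .\]
The last term has mean $\P_b(Y_k>b)$. We sum this inequality and \eqref{walk} over $k\le n$, using $V(Z_0)=0\le V(Z_n)$. By \eqref{occ}, \eqref{count} and Lemma \ref{l4},
\[\E_b[(-\Sigma_n)_+]\le\int_0^b|\Delta|\,\alpha\,G_n+(Mq+1)H_0U_n\le CU_n .\]
By the central limit theorem, the left side is at least $c\sqrt n$.

\emph{Upper bound on $U_n$.} Define $y_n$ by $V(y_n)=8\sqrt n$. Lemma \ref{l4} gives $p(y_n)\ge c/\sqrt n$. For large $n$, $V(y)\ge4\sqrt n$ implies $|\Delta(y)|\le1/n$. Start the chain at any $z\le y_n$. By Kolmogorov's inequality, $\max_{k\le n}|\Sigma_k|\le2\sqrt n$ with probability at least $3/4$. On this event $V(Y_k)\ge4\sqrt n$ for all $k\le n$. Indeed, if this holds before step $k$, then \eqref{walk} gives
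\[V(Z_{k-1})-e_k=V(z)+\Sigma_k-1+\sum_{i<k}\Delta(Y_i)\ge6\sqrt n-2\ge4\sqrt n .\]
In particular, none of these $n$ steps crosses $b$. By the Markov property, $\P_b(\tau_b\ge n)\ge\frac34p(y_n)\ge c/\sqrt n$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th3}]
Since $v(x)=x$, the number $\varsigma_{I_j}$ does not depend on $j$, and $\varpi_j=C4^{js}$. All the perturbed rates $\lambda_\omega$ below belong to $\mathcal G(\lambda_*)$, because the $g_i$ are nonnegative and supported in $(0,b)$.

\emph{The case $\theta>0$.} Let $J$ be the largest integer with $2^{J(2s+\theta)}\le n$. Lemmas \ref{l4} and \ref{l5} give $p(x_j)U_n\ge cn2^{-j\theta}$. By Proposition \ref{p3}, the risk is at most a constant times
\[\Psi_n=\sum_{j=1}^J2^{-j(2s+1)}\Big(\frac{2^{j(2s+\theta)}}n\Big)^r=n^{-r}\sum_{j=1}^J2^{jr(\theta-\theta_s)}.\]
Here we used that the indices $j>J$ contribute at most $C2^{-J(2s+1)}$, which is the order of the $J$th term. According as $\theta>\theta_s$, $\theta=\theta_s$ or $\theta<\theta_s$, the sum $\Psi_n$ has the first, second or third order in the theorem.

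For the lower bound, cut each $I_j$ with $j\le J$ into
\[K_j=\big\lceil(n2^{-j(2s+\theta)})^{1/(2s+1)}\big\rceil\]
equal intervals, and use all of them in Proposition \ref{p4}. By Lemma \ref{l4}, $G_n^\omega/v\le Cn2^{-j(\theta-1)}$ on $I_j$. So the left side of \eqref{KL} is at most
\[C\varepsilon^2(2^{-j}/K_j)^{2s+1}\,n2^{-j(\theta-1)}\le C\varepsilon^2 .\]
For a small fixed $\varepsilon$, the minimax risk is at least $c\sum_{j\le J}2^{-j(2s+1)}K_j^{-2s}\ge c\Psi_n$.

\emph{The case $\theta\le0$.} If $\theta=0$, then $p(x_j)U_n\ge c\sqrt n/j$. Proposition \ref{p3} bounds the risk by
\[Cn^{-r/2}\sum_{j\ge1}2^{-j(2s+1)}(j4^{js})^r\le Cn^{-s/(2s+1)}.\]
If $\theta<0$, the risk is at most $M^2b$.

For the lower bounds, put $N=\sqrt n$ if $\theta=0$ and $N=1$ if $\theta<0$. By Lemmas \ref{l4} and \ref{l5}, $G_n^\omega\le CN$ on $I_1$. Cut $I_1$ into $\lceil N^{1/(2s+1)}\rceil$ equal intervals. For a small fixed $\varepsilon$ condition \eqref{KL} holds, and Proposition \ref{p4} gives the lower bound $cN^{-r}$.
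\end{proof}

\end{document}
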